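# Stable Relaxations of Perturbed Quadratic Regions and Recovery of the Analytic Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a feasible system of convex quadratic inequalities, in a ball of radius $R$ in $\Re^n$, has a convex relaxation for which every cut is shallow. Given $\eta\in(0,1)$, the relaxation has a semidefinite description of polynomial size. After any new inequality that keeps the system feasible, the new relaxation contains a copy of the old one scaled by $1-\eta$. Each of its points is within distance $\sigma$ of a point that violates only $O(n\eta^{-1}\ln(2R/\sigma))$ inequalities, whatever their total number. For $\eta\le 1/2$ and small $\sigma$, this is optimal up to a constant factor. Consequently, if the regions contain balls of radius $\rho$, the analytic center of a suitable relaxation, taken for the entropic barrier, is recovered by one Newton step after any addition or deletion. It satisfies all but $O(n^2\ln(2nR/\rho))$ inequalities.

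**Keywords:** analytic center, quadratic regions, restarting, shifting, semidefinite relaxation

## 1. Introduction

Interior-point methods are hard to restart. One new inequality can cut off the analytic center together with almost all of the region, and the old center is then of little use.

A classical remedy is to introduce the inequality in a shifted position. Den Hertog [6] studied how the center reacts when a constraint is shifted, added or deleted. Feijoo, Sanchez and Gonzaga [9] computed a shift of a hyperplane that keeps a given point close to the center. Sanchez, Oliveira and dos Santos [20] did the same for a convex quadratic inequality; their shift turns proximity $\epsilon$ into proximity $\sqrt\epsilon$. Luo and Sun [17] used quadratic cuts in a column generation method. Goffin and Vial analyzed the recovery after deep cuts [10] and after several central cuts [11], and Yildirim and Wright [21] treated small changes in the data. A shift only postpones the difficulty, however. If inequality after inequality is absorbed in this way, all of them may stay shifted.

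A second line of work accepts a few violated inequalities. Deciding whether some point violates at most $k$ linear inequalities is NP-hard [2], and the algorithms of Matoušek [18] are exponential in the dimension. Ahmed, Luedtke, Song and Xie [1] study tractable relaxations of such conditions. Closest to our work, Kaplan, Mansour, Stemmer and Tsfadia [15] use, for linear systems, the convex hull of the points with at most $k$ violations. By Carathéodory's theorem its points have at most $(n+1)k$ violations, and a new inequality is compensated by raising $k$ by one. Their method also takes time exponential in $n$. The polynomial-time private algorithms of Kaplan et al. [14] and Ene et al. [7] likewise trade violated linear inequalities for stability. They produce a random point with a stable distribution, and no stable region or center.

In this work we ask whether every new quadratic inequality, however deep, can be absorbed at once, with a number of violations that does not grow with the system. We obtain three results.

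- We give a semidefinite relaxation of polynomial size that has both of the above properties of the convex hull, with $4(2n+1)k$ in place of $(n+1)k$ (Theorem 1). We know of no published relaxation of polynomial size with such a bound, even for linear inequalities.
- For feasible systems, an average of these relaxations shrinks by at most the factor $1-\eta$ when an inequality is added (Theorem 2). For $\eta\le1/2$ and small tolerances, its number of violations is optimal up to a constant, even among relaxations that cannot be computed efficiently (Theorem 4a).
- For regions with nonempty interior, the center of this average for the entropic barrier is recovered by one Newton step after each change, and errors do not accumulate (Theorem 3). Here our bound on the violations exceeds our lower bound by a factor of order $n$ (Theorem 4b).

Section 2 states the problem and the known facts that we use. Section 3 contains the theorems and their proofs. Section 4 gives applications, and Section 5 concludes.

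## 2. The Problem

Fix $R>0$ and let $\Omega=\{x\in\Re^n:\|x\|\le R\}$. A *system* is a finite list $F=(f_1,\dots,f_m)$, with repetitions allowed, of functions

$$f_j(x)=\tfrac12x^TQ_jx+a_jx-b_j,$$

where $Q_j$ is symmetric positive semidefinite and $a_j$ is a row vector. We write

$$S(F)=\{x\in\Omega: f_j(x)\le0,\ j=1,\dots,m\},\qquad N_F(x)=\#\{j: f_j(x)>0\}.$$

The system is *feasible* if $S(F)\ne\emptyset$. We denote by $F^\Delta$ the system obtained by adding an arbitrary convex quadratic function $f_0$.

Let $P$ be a self-concordant barrier for a convex body. Its minimizer $c$ is the analytic center. Put $H=\nabla^2P(c)$ and $\|y\|_H=\sqrt{y^THy}$. As in [20], proximity is measured by

$$\delta(x)=\sqrt{\nabla P(x)^T\,\nabla^2P(x)^{-1}\,\nabla P(x)}.$$

Let $x^+$ be the Newton iterate of $x$. The standard estimates for self-concordant functions [19, Chapter 5] give

$$d=\|x-c\|_H<1\ \Longrightarrow\ \delta(x)\le\frac{d}{(1-d)^2},\tag{1}$$

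$$\delta=\delta(x)<\tfrac12\ \Longrightarrow\ \|x-c\|_H\le\frac{\delta}{1-2\delta},\qquad \delta(x^+)\le\Big(\frac{\delta}{1-\delta}\Big)^2.\tag{2}$$

We want the old center to be close to the new one after every addition, with at most $K$ inequalities shifted and $K$ independent of $m$.

The logarithmic barrier cannot do this. Take $n=1$ and $m$ copies of $x^2\le1$. If at most $K\le m/2$ inequalities are shifted, then $H\ge m$. By (2), the requirement $\delta\le1/3$ lets the center move at most $1/\sqrt m$ per addition. By symmetry, assume that the center starts at a point $x\le0$, and add $K+1$ copies of $x\ge1/2$. One of them is unshifted, so $K+1\ge\sqrt m/2$.

We therefore use a barrier that depends only on the set. The *entropic barrier* of a convex body $T$ is the Fenchel conjugate of $\theta\mapsto\ln\int_Te^{\theta^Ty}dy$. Means, variances and probabilities on $T$ refer to the uniform distribution. The following facts are known.

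**Lemma.** *Let $T\subset\Re^n$ be a convex body.*

a) *Its entropic barrier is a self-concordant barrier with parameter $n$. The center $c$ is the centroid of $T$, and $H^{-1}$ is the covariance matrix of $T$* [3, 4].

b) *$\|y-c\|_H\le n+1$ for all $y\in T$* [13, Theorem 4.1].

c) *If an affine function $u$ has mean $0$ and variance $1$ on $T$, then $\Pr(u\ge0)\ge1/e$ and the density of $u$ is at most $1$* [16, Lemmas 5.4 and 5.5]. *In particular, $\Pr(u\ge1/6)>1/5$.*

The problem is now to find a tractable convex set $T(F)\supseteq S(F)$ that depends only on $F$, changes little when an inequality is added, and contains only points with few violations.

## 3. Results

Write $A\bullet B=\mathrm{tr}(AB)$ for symmetric matrices, and let

$$A_j=\begin{pmatrix}-b_j& a_j/2\\ a_j^T/2& Q_j/2\end{pmatrix}.$$

For an integer $k\ge0$, let $S_k(F)$ be the set of those $x$ for which there are symmetric matrices $Z,Y_1,\dots,Y_m,W_1,\dots,W_m$ of order $n+1$ such that

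$$Z\succeq0,\qquad \text{the first row of } Z \text{ is } (1,x^T),\qquad \mathrm{tr}\,Z\le1+R^2,\tag{3}$$

$$-W_i\preceq Y_i\preceq W_i\quad(i=1,\dots,m),\qquad \sum_{i=1}^mW_i\preceq2kZ,\tag{4}$$

$$t_j:=A_j\bullet(Y_j-Z)\ge0,\qquad \sum_{i=1}^m|A_j\bullet Y_i|\le4k\,t_j\quad(j=1,\dots,m).\tag{5}$$

Here $Z$ is the usual moment matrix of semidefinite relaxations. Its lower right block is $xx^T+C$ with $C\succeq0$, so

$$A_j\bullet Z=f_j(x)+\tfrac12Q_j\bullet C\ge f_j(x).\tag{6}$$

Thus $t_j\ge0$ gives $f_j(x)\le\gamma_j$, where $\gamma_j=A_j\bullet Y_j$ is a shift of the right-hand side. The second part of (5) charges the matrix that produces each shift against the slacks of all the inequalities.

**Theorem 1.** *For every system $F$, every added function $f_0$ and every integer $k\ge0$:*

a) *$S_k(F)$ is compact and convex, and $S(F)=S_0(F)\subseteq S_1(F)\subseteq\dots\subseteq\Omega$;*

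b) *$S_k(F^\Delta)\subseteq S_k(F)\subseteq S_{k+1}(F^\Delta)$;*

c) *$\{x\in\Omega:N_F(x)\le k\}\subseteq S_k(F)\subseteq\{x\in\Omega:N_F(x)\le4(2n+1)k\}$.*

**Proof.** a) Conditions (3)–(5) define a closed, bounded, convex set of matrices, and this set grows with $k$. Condition (3) gives $x\in\Omega$. For $k=0$, (4) forces $W_i=Y_i=0$, and then (5) and (6) give $x\in S(F)$. Conversely, for $x\in S(F)$ take $C=0$ and $Y_i=W_i=0$.

b) For the first inclusion, delete $Y_0$, $W_0$ and the condition (5) of $f_0$. Since $W_0\succeq0$, the other conditions still hold.

For the second inclusion, let $Z,Y_i,W_i$ satisfy (3)–(5), and put

$$\kappa=4k,\qquad \tau=\frac1{\kappa+3},\qquad \beta=1+\tau=(\kappa+4)\tau.$$

We have

$$\beta^2\kappa+2\beta\le\kappa+4,\tag{7}$$

because this is equivalent to $\kappa(\kappa+4)+2(\kappa+3)\le(\kappa+3)^2$, that is, to $6\le9$.

For $j=0,1,\dots,m$, let

$$\varphi_j=A_j\bullet Z,\qquad r_j=\sum_{i=1}^m|A_j\bullet Y_i|,\qquad \alpha_j=1+\tau\,\mathrm{sign}(\varphi_j).$$

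Then $0<1-\tau\le\alpha_j\le\beta$ and $(\alpha_j-1)\varphi_j=\tau|\varphi_j|$. Keep $Z$, and define

$$Y_i'=\alpha_iY_i,\qquad W_i'=\alpha_iW_i\qquad(i=1,\dots,m),$$

$$Y_0'=\alpha_0Z+\tau\beta\sum_{i=1}^m\mathrm{sign}(A_0\bullet Y_i)\,Y_i,\qquad W_0'=\alpha_0Z+\tau\beta\sum_{i=1}^mW_i.$$

Since $Z\succeq0$ and $\pm Y_i\preceq W_i$, we have $-W_i'\preceq Y_i'\preceq W_i'$ for $i=0,\dots,m$. By (7),

$$\sum_{i=0}^mW_i'\preceq\beta^2\sum_{i=1}^mW_i+\beta Z\preceq\big(\tfrac12\beta^2\kappa+\beta\big)Z\preceq2(k+1)Z.$$

So (4) holds with $k+1$.

To check (5), note that for every $j=0,\dots,m$,

$$\sum_{i=0}^m|A_j\bullet Y_i'|\le\beta r_j+\beta|\varphi_j|+\tau\beta r_j=\beta^2r_j+\beta|\varphi_j|.\tag{8}$$

The slack of the new inequality is

$$t_0'=A_0\bullet(Y_0'-Z)=\tau|\varphi_0|+\tau\beta r_0\ge0.$$

Hence for $j=0$ the right side of (8) equals $(\kappa+4)t_0'$. For $j\ge1$,

$$t_j'=\alpha_j(t_j+\varphi_j)-\varphi_j\ge(1-\tau)t_j+\tau|\varphi_j|\ge0.$$

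Using $r_j\le\kappa t_j$ and (7), we get

$$\beta^2r_j+\beta|\varphi_j|\le(\kappa+4-\beta)t_j+\beta|\varphi_j|=(\kappa+4)\big((1-\tau)t_j+\tau|\varphi_j|\big)\le(\kappa+4)t_j'.$$

So (5) also holds with $k+1$.

c) If $x\in\Omega$ and $N_F(x)\le k$, then $x$ belongs to the set $S_0$ of the subsystem that it satisfies. Add the other inequalities one at a time and apply b) and a). This gives the first inclusion.

For the second, the case $k=0$ is a). Let $k\ge1$ and $x\in S_k(F)$. We move the origin to $x$. With $B=\begin{pmatrix}1&0\\-x&I\end{pmatrix}$, replace each of the matrices $M=Z,Y_i,W_i$ by $BMB^T$, and replace $A_j$ by $B^{-T}A_jB^{-1}$. This preserves (4) and (5). With $g_j=\nabla f_j(x)$, we can now write

$$Z=\begin{pmatrix}1&0\\0&C\end{pmatrix},\qquad A_j=\begin{pmatrix}f_j(x)&g_j^T/2\\ g_j/2&Q_j/2\end{pmatrix},\qquad Y_i=\begin{pmatrix}\nu_i&y_i^T\\ y_i&X_i\end{pmatrix}.$$

Let $V_i$ be the lower right block of $W_i$. By (4), $\pm X_i\preceq V_i$ and $\sum_iV_i\preceq2kC$. Put

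$$L_{ji}=f_j(x)\nu_i+g_j^Ty_i,\qquad q_j=\tfrac12Q_j\bullet C.$$

The matrix $L$ has rank at most $n+1$, and $A_j\bullet Y_i=L_{ji}+\frac12Q_j\bullet X_i$. Since $Q_j\succeq0$,

$$\sum_i\big|\tfrac12Q_j\bullet X_i\big|\le\sum_i\tfrac12Q_j\bullet V_i\le2kq_j.\tag{9}$$

Call an index $j$ *light* if $V_j\preceq C/2$, and *heavy* otherwise. The range of each $V_j$ lies in the range of $C$. A heavy index therefore has $\mathrm{tr}(C^\dagger V_j)>1/2$, where $C^\dagger$ is the pseudoinverse. These traces are nonnegative and their sum is at most $2kn$. Hence there are at most $4kn$ heavy indices.

Let $J$ be the set of light indices with $f_j(x)>0$. For $j\in J$,

$$t_j=L_{jj}+\tfrac12Q_j\bullet X_j-f_j(x)-q_j<L_{jj}-\tfrac12q_j.$$

Together with (5) and (9), this gives

$$\sum_i|L_{ji}|\le4kt_j+2kq_j<4kL_{jj}.$$

The quadratic terms have cancelled, and $L_{jj}>0$.

We finish with a classical comparison of rank and trace; see [8]. The matrix $(L_{ji}/L_{jj})_{j,i\in J}$ has trace $|J|$. It has at most $n+1$ nonzero eigenvalues, counted with multiplicity. Each has modulus at most $4k$, because $4k$ bounds the absolute row sums. Thus $|J|\le4k(n+1)$, and $N_F(x)\le4kn+4k(n+1)$. ∎

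The order $nk$ cannot be improved by any convex set. Repeat each inequality $x_i\le0$ exactly $k$ times. Each point $Re_i$ then has $k$ violations, while the average of these points has $nk$.

By Theorem 1b, a new inequality costs at most one unit of $k$. Geometric weights turn this into a scaling. For a feasible system and $\eta\in(0,1)$, define the Minkowski sum

$$T(F)=\sum_{k\ge0}\eta(1-\eta)^kS_k(F)=\sum_{k=0}^{m-1}\eta(1-\eta)^kS_k(F)+(1-\eta)^m\Omega.\tag{10}$$

The two expressions agree because $S_k(F)=\Omega$ for $k\ge m$. The second shows that $T(F)$ is compact and convex, and that it has a semidefinite description with $O(m^2n^2+m^3)$ variables. The set does not depend on the order of the inequalities.

**Theorem 2.** *Let $F$ be feasible. Then $S(F)\subseteq T(F)\subseteq\Omega$, and the following hold.*

a) *If $G$ is a feasible system obtained by adding $p$ inequalities to $F$, then*

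$$(1-\eta)^p\,T(F)+\big(1-(1-\eta)^p\big)S(G)\ \subseteq\ T(G)\ \subseteq\ T(F).$$

b) *For every $\sigma\in(0,2R)$ and every $x\in T(F)$, there is $y\in\Omega$ with*

$$\|x-y\|\le\sigma,\qquad N_F(y)\le\frac{4(2n+1)}{\eta}\ln\frac{2R}\sigma.$$

**Proof.** The weights $\pi_k=\eta(1-\eta)^k$ sum to one, so the first claim follows from Theorem 1a.

a) Theorem 1b gives $S_k(G)\subseteq S_k(F)\subseteq S_{k+p}(G)$. The first inclusion yields $T(G)\subseteq T(F)$. Also,

$$T(G)=\sum_{k<p}\pi_kS_k(G)+(1-\eta)^p\sum_{k\ge0}\pi_kS_{k+p}(G).$$

The first sum contains $(1-(1-\eta)^p)S(G)$, and the second contains $T(F)$.

b) Let $l=\lfloor\eta^{-1}\ln(2R/\sigma)\rfloor$. The terms with $k>l$ have total weight $\theta=(1-\eta)^{l+1}\le\sigma/(2R)$. The sets $S_k(F)$ are nested and convex, so $x=(1-\theta)y+\theta y'$ with $y\in S_l(F)$ and $y'\in\Omega$. Then $\|x-y\|\le2R\theta\le\sigma$, and Theorem 1c applies to $y$. ∎

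We now turn to the center. Given $\epsilon\in(0,1]$, take

$$\eta=\frac{\epsilon}{8(n+1)}.$$

When $S(F)$ has nonempty interior, let $c(F)$, $H(F)$ and $\delta_F$ be the center, the Hessian at the center and the proximity measure of the entropic barrier of $T(F)$. Let

$$E(F)=\{x:\|x-c(F)\|_{H(F)}\le1/12\}.$$

**Theorem 3.** *Let $G$ be obtained from $F$ by adding or deleting one inequality, and suppose that $S(F)$ and $S(G)$ have nonempty interior.*

a) *$\|c(F)-c(G)\|_{H(G)}\le\epsilon/3$ and $H(G)\preceq(1+\epsilon/3)H(F)$.*

b) *If $\|x^0-c(F)\|_{H(F)}\le\epsilon/25$, then $\delta_G(x^0)<\epsilon$. If also $\epsilon\le1/30$, one Newton step from $x^0$ gives a point $x^1$ with $\|x^1-c(G)\|_{H(G)}\le\epsilon/25$.*

c) *If $S(F)$ contains a ball of radius $\rho$, then all but at most*

$$K=\frac{160(n+1)(2n+1)}{\epsilon}\,\ln\frac{24(n+1)R}{\rho}$$

*inequalities of $F$ hold, without any shift, on the whole ellipsoid $E(F)$.*

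**Proof.** a) Let $T'\subseteq T$ be the relaxations of the longer and the shorter system. Denote their centers by $c',c$ and their Hessians by $H',H$. Choose a point $z$ in the region of the longer system, and put $\lambda=1/(1-\eta)$. By Theorem 2,

$$z\in T'\subseteq T\subseteq T'':=\lambda T'-(\lambda-1)z.$$

Put $\omega=(n+1)(\lambda-1)$. Bernoulli's inequality gives

$$1+\omega\le\lambda^{n+1}\le(1-\epsilon/8)^{-1}\le1+\epsilon/7.$$

Let $u$ be any affine function with mean $0$ and variance $1$ on $T'$. By part b) of the Lemma, $(\lambda-1)|u(z)|\le\omega$. Moreover,

$$u\big(\lambda y-(\lambda-1)z\big)=\lambda u(y)-(\lambda-1)u(z).$$

The mean of $|u|$ on $T'$ is at most $1$. A change of variables therefore gives

$$\Big|\int_Tu\Big|=\Big|\int_{T\setminus T'}u\Big|\le\int_{T''}|u|-\int_{T'}|u|\le(\lambda^{n+1}-1+\lambda^n\omega)\,\mathrm{vol}\,T'.$$

Hence $|u(c)|\le\epsilon/7+8\epsilon/49=15\epsilon/49$. Taking the supremum over $u$, we obtain $\|c-c'\|_{H'}\le15\epsilon/49$.

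In the same way,

$$\mathrm{Var}_T(u)\le\frac1{\mathrm{vol}\,T'}\int_{T''}u^2\le\lambda^n(\lambda^2+\omega^2)\le\Big(1+\frac\epsilon7\Big)^2+\frac{8\epsilon^2}{343}\le1+\frac\epsilon3.$$

Since $\mathrm{vol}\,T\le\lambda^n\,\mathrm{vol}\,T'$, we also have

$$1\le\frac1{\mathrm{vol}\,T'}\int_{T'}(u-u(c))^2\le\lambda^n\,\mathrm{Var}_T(u).$$

Thus $H'\preceq(1+\epsilon/3)H$ and $H\preceq(1+\epsilon/7)H'$. Finally, $\|c-c'\|_H\le\sqrt{8/7}\cdot15\epsilon/49<\epsilon/3$. This proves a) for both additions and deletions.

b) By a),

$$\|x^0-c(G)\|_{H(G)}\le\sqrt{4/3}\,\frac\epsilon{25}+\frac\epsilon3<0.38\,\epsilon.$$

So (1) gives $\delta_G(x^0)\le0.38\,\epsilon/0.62^2<\epsilon$. If $\epsilon\le1/30$, then (2) gives $\delta_G(x^1)\le(30/29)^2\epsilon^2<\epsilon/28$. A second use of (2) gives $\|x^1-c(G)\|_{H(G)}\le\epsilon/25$.

c) Write $c=c(F)$ and $\sigma=\rho/(12(n+1))$. Suppose that $f_j(y)>0$ for some $y\in E(F)$. Since $F$ is feasible, $\nabla f_j(y)\neq0$. Let $g$ be the unit vector in its direction. By convexity, $f_j(w)>0$ whenever $g^T(w-y)\ge0$.

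Let $s$ be the standard deviation of $g^Tx$ on $T(F)$. By part b) of the Lemma, the width of $T(F)$ in direction $g$ is at most $2(n+1)s$. This width is at least $2\rho$, so $s\ge12\sigma$.

Since $y\in E(F)$, we have $g^T(y-c)\le s/12$. If $g^T(x-c)\ge s/6$, it follows that $g^T(x-y)\ge\sigma$. Then $f_j$ is positive on the closed ball of radius $\sigma$ about $x$. By part c) of the Lemma, this happens with probability more than $1/5$ for a uniform point $x\in T(F)$.

By Theorem 2b, for each $x\in T(F)$ at most $4(2n+1)\eta^{-1}\ln(2R/\sigma)=K/5$ of the functions are positive on that ball. Taking expectations shows that there are at most $K$ such indices $j$. ∎

The next theorem gives lower bounds that assume nothing about efficiency. Part b) uses a coordinate-switching argument of the kind found in lower bounds for privacy, for instance in [5].

**Theorem 4.**

a) *Let $\eta\le1/2$. Suppose that a rule assigns a convex set $U(F)\supseteq S(F)$ to every feasible linear system, and that $U(F^\Delta)$ contains a translate of $(1-\eta)U(F)$ whenever $F^\Delta$ is feasible and linear. Then for every $\sigma\in(0,R/(3n))$ there are a system $F$ and a point $x\in U(F)$ such that every $y$ with $\|y-x\|\le\sigma$ has*

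$$N_F(y)\ge n\Big\lfloor\frac1{4\eta}\ln\frac R{3n\sigma}\Big\rfloor.$$

b) *Suppose that a rule assigns a point $c(F)$ and a positive definite matrix $H(F)$ to every system whose region contains a ball of radius $\rho$. Suppose that it satisfies Theorem 3a, and that all but $K$ inequalities of each system hold on $E(F)$. Then*

$$K\ge\frac n2\Big\lfloor\frac1\epsilon\ln\frac R{24\sqrt n\,\rho}\Big\rfloor.$$

**Proof.** In each part let $t$ be the integer part in the statement. We may assume $t\ge1$.

a) Let $F$ consist of $t$ copies of $x_i\le\sigma$ and $t$ copies of $-x_i\le\sigma$, for each $i$. If the $2t$ inequalities on coordinate $i$ are removed, the region contains the segment $[-R,R]e_i$. Adding them back shows that $U(F)$ contains a translate of $\mu[-R,R]e_i$, where

$$\mu=(1-\eta)^{2t}\ge e^{-4\eta t}\ge3n\sigma/R.$$

By convexity, $U(F)$ contains the Minkowski average of these $n$ segments. This is a cube of side at least $6\sigma$. One of its vertices $x$ has $|x_i|\ge3\sigma$ for all $i$. Every point within distance $\sigma$ of $x$ violates $nt$ inequalities.

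b) Let $r=R/(2\sqrt n)$. For $v\in\{-r,r\}^n$, let $F_v$ consist of $t$ copies of $(x_i-v_i)^2\le\rho^2$ for each $i$. As $t\ge1$ implies $\rho<R/2$, the region of every subsystem of $F_v$ contains the ball of radius $\rho$ about $v$.

Call the pair $(v,i)$ *good* if the inequality on coordinate $i$ holds on $E(F_v)$. Suppose that $K<nt/2$. Then fewer than $n2^{n-1}$ pairs are not good. The cube $\{-r,r\}^n$ has $n2^{n-1}$ edges, so some edge $\{v,v'\}$, in some direction $i$, has both $(v,i)$ and $(v',i)$ good. It follows that

$$|c_i(F_v)-c_i(F_{v'})|\ge2r-2\rho.$$

Moreover, the number $w=\sqrt{(H^{-1})_{ii}}$ is at most $12\rho$ at $F_v$.

Pass from $F_v$ to $F_{v'}$ by $t$ deletions followed by $t$ additions. By Theorem 3a, applied in the reverse direction, each step changes $c_i$ by at most $\epsilon w$ and multiplies $w$ by at most $1+\epsilon/2$. Therefore

$$2r-2\rho\le12\rho\,\epsilon\sum_{s=0}^{2t-1}(1+\epsilon/2)^s\le24\rho\,(e^{\epsilon t}-1)\le2r-24\rho,$$

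a contradiction. ∎

For $\eta\le1/2$ and $\sigma\le R/(8n)^2$, Theorems 2b and 4a agree up to an absolute constant. In this range, the number of violations needed to make every cut shallow is

$$\Theta\Big(\frac n\eta\ln\frac R\sigma\Big),$$

and it is the same for quadratic as for linear inequalities. For $\rho\le R/(24n)^2$, Theorem 4b shows that Theorem 3c has the optimal dependence on $\epsilon$ and on $R/\rho$.

It remains to show that these objects can be computed.

**Proposition 5.** *Suppose that $F,R,\rho,\eta$ are given as rational data and that $S(F)$ contains a ball of radius $\rho$. A rational linear function can be optimized over $T(F)$, to accuracy $\zeta$, in time polynomial in the input length and $\ln(1/\zeta)$. A point $x^0$ with $\|x^0-c(F)\|_{H(F)}\le\epsilon/25$ can be found, with probability at least $0.99$, in time polynomial in the input length and $1/\epsilon$.*

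**Proof.** By (10), it is enough to optimize over $\Omega$ and over each $S_k(F)$ with $k<m$. The ellipsoid method [12] applies directly to $\Omega$ and $S_0(F)$.

For $k\ge1$, the set defined by (3)–(5) is explicitly bounded. We show that it contains a ball of radius $2^{-\mathrm{poly}}$ in the affine space where the corner entry of $Z$ is $1$.

Let $\bar x$ be the center of a ball of radius $\rho$ in $S(F)$. From $f_j(\bar x\pm h)\le0$ for $\|h\|\le\rho$, we get

$$-f_j(\bar x)\ge\max\{\rho\|\nabla f_j(\bar x)\|,\ \tfrac12\rho^2\|Q_j\|\}.$$

Hence either $A_j=0$, and (5) holds identically, or $-f_j(\bar x)\ge2^{-\mathrm{poly}}$. Take $x=\bar x$, $C=\xi I$, $Y_i=0$ and $W_i=Z/m$, for a suitable $\xi=2^{-\mathrm{poly}}$. All nontrivial inequalities in (3)–(5) then hold with margin $2^{-\mathrm{poly}}$. So the ellipsoid method applies here too.

Weak optimization gives weak separation and a rounding of $T(F)$ [12]. Almost uniform points of $T(F)$ can then be sampled in polynomial time [16]. The average of $M$ independent uniform points has mean squared distance $n/M$ from $c(F)$ in the norm of $H(F)$. By Markov's inequality, $M=O(n/\epsilon^2)$ samples suffice. ∎

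## 4. Applications

The first application is a changing version of the Interior Feasibility Problem of [20]. Let $F^0,F^1,\dots$ be systems, each obtained from the previous one by an arbitrary addition or deletion. Assume that each region contains some ball of radius $\rho$. The procedure in Table 1 follows the centers. It is stated with exact Newton steps.

> **algorithm** Recovery
>
> *Initialization:* set $\epsilon=1/30$ and $\eta=\epsilon/(8(n+1))$.
>
> Find $x^0$ with $\|x^0-c(F^0)\|_{H(F^0)}\le\epsilon/25$.
>
> **for** $s=1,2,\dots$
>
> &emsp;Add or delete an inequality, obtaining $F^s$.
>
> &emsp;Let $x^s$ be the Newton iterate of $x^{s-1}$ for the entropic barrier of $T(F^s)$.
>
> **end for**

*Table 1. Recovery of the center under additions and deletions.*

By Theorem 3b and induction, $\|x^s-c(F^s)\|_{H(F^s)}\le1/750$ for every $s$. In particular, $x^s$ lies in the interior of $E(F^s)$. By Theorem 3c, it is an interior point for all but $O(n^2\ln(2nR/\rho))$ of the current inequalities. This bound does not depend on their number or on the length of the sequence, and the depth of the cuts enters only through $\rho$.

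The construction also covers a new inequality that destroys feasibility. For any system, let $k^*$ be the least $k$ with $S_k(F)\ne\emptyset$. By Theorem 1c, $k^*\le\min_\Omega N_F$. Define

$$T^*(F)=\sum_{k\ge0}\eta(1-\eta)^kS_{k^*+k}(F).$$

By Theorem 1b, an addition either leaves $k^*$ unchanged or raises it by one. In the first case the proof of Theorem 2a applies as it stands, with $S_{k^*}(F^\Delta)$ in place of $S(G)$. In the second case,

$$S_{k^*+k}(F)\subseteq S_{k^*+1+k}(F^\Delta)\subseteq S_{k^*+k+1}(F),$$

and that proof applies with the two systems exchanged.

Thus one of $T^*(F)$ and $T^*(F^\Delta)$ always contains the other, and the smaller contains a translate of $1-\eta$ times the larger. As in Theorem 2b, each point of $T^*(F)$ is within $\sigma$ of a point with at most $4(2n+1)\big(k^*+\eta^{-1}\ln(2R/\sigma)\big)$ violations. We do not claim that $k^*$ can be computed exactly in polynomial time.

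Finally, consider problems in which $k$ of the inequalities may be discarded, as in scenario models of chance constraints:

$$\text{Minimize }\{h_1(x),\dots,h_t(x)\}:\quad x\in X,\quad N_F(x)\le k.$$

Here $X\subseteq\Omega$ and the objectives are arbitrary. The usual formulation has $m$ binary variables and a large constant $M$. Its continuous relaxation allows every inequality to be shifted by $Mk/m$, so all of them can be violated at once.

Replacing the condition $N_F(x)\le k$ by $x\in S_k(F)$ removes the binary variables and loses no feasible point. By Theorem 1c, every feasible point of the new problem has at most $4(2n+1)k$ violations. The guarantee therefore holds for all efficient points together, and it survives additional restrictions such as integrality.

## 5. Conclusions

Every feasible system of convex quadratic inequalities in a ball has a semidefinite relaxation of polynomial size for which all feasible cuts are shallow. For small tolerances, we determined up to a constant factor the number of violated inequalities that this requires. The relaxation also gives an analytic center that is recovered by one Newton step after any addition or deletion that preserves a nonempty interior.

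Two questions remain open. For the center, the dependence of the number of violations on the dimension lies between $n$ and $n^2$. Also, the entropic barrier is evaluated by sampling, so our results bound the movement of the center and the number of Newton steps. They do not show that restarting is cheaper in arithmetic operations than solving the new system afresh. An explicit barrier with the same stability would be a step in that direction.
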